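\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathbf{X}}
\newcommand{\HG}[1]{\mathcal{H}_{\Gamma_{#1}}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{A Short Proof of a Corrected Output Tracking Theorem for the Direct Contact Membrane Distillation Parabolic System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghattassi, Laleg and Vivalda designed a boundary controller for two advection--diffusion equations coupled through a membrane. Their main theorem says that the closed loop is well posed, is stable, and tracks arbitrary references exponentially. It is false as printed: the membrane condition has the wrong sign, and with the sign restored their single input still fails to track a certain constant reference. We give a short proof of a corrected theorem, for co-current flow, the physical sign, references locally $H^1$ in time and disturbances locally $L^2$ in time. With their controller the closed loop is well posed and the observer converges exponentially. The state is bounded if the reference, its time derivative and the disturbance are bounded, and it tends to zero if they are square integrable. Tracking is exponential when the reference is an output of the plant, and without this restriction when the same feedback acts at both outlets. The proof rests on a triangular change of unknown and a scalar maximum principle.

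\medskip
\noindent\textbf{Keywords:} membrane distillation, well-posedness, output tracking, disturbance rejection, maximum principle.
\end{abstract}

\section{Introduction}

Direct contact membrane distillation (DCMD) produces fresh water by running a warm salty stream, the feed, and a cold stream, the permeate, along the two faces of a porous membrane. Production depends on the temperatures of the streams, so one wants to regulate them. Following \cite{Eleiwi,GLV}, we describe these temperatures by two advection--diffusion equations on a rectangle, which exchange heat across one side.

Ghattassi, Laleg and Vivalda \cite{GLV} studied the operator of this model and proposed a controller made of an observer and a servomechanism. The design extends that of Jin and Guo \cite{JG} for the one-dimensional heat equation. Related disturbance rejection problems are treated in \cite{ZGX} for the multidimensional heat equation and in \cite{HP} for abstract boundary control systems. The main theorem of \cite{GLV}, Theorem~5.4, asserts that the closed loop has a unique solution and that (1)~the solution is bounded, (2)~the observer error and the tracking error decay exponentially, and (3)~the solution tends to zero for references that are $H^1$ on the half-line. We know of no other treatment of this closed loop.

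Our aim is a simple proof of that theorem. \emph{It cannot be proved at its printed strength, because it is false.} Section~\ref{sec:examples} gives a counterexample for each of the following three points.
\begin{itemize}
\item The membrane condition in \cite[Section~5]{GLV} has the sign opposite to that of the physical model \cite[(4.1)]{GLV}. We use the physical sign.
\item The printed statement has no hypothesis on the disturbance, although the abstract of \cite{GLV} assumes that it vanishes. We allow a bounded disturbance in (1), a locally square integrable one in (2), and a square integrable one in (3).
\item The controller acts on the feed only, and it does not make both outlet temperatures follow an arbitrary reference. We prove that it does so when the reference is an output of the plant. We also prove that this restriction disappears when the same feedback acts on both streams.
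\end{itemize}
Only the last point is a real loss. After the first two corrections, Theorem~\ref{thm:main} gives all the other conclusions for the original controller. It keeps the original classes of initial data and references, and needs no smallness condition on the coefficients.

The argument of \cite{GLV} passes through a continuation method for m-dissipativity, $H^2$ regularity up to the corners, powers of the generator, a splitting of the servomechanism, and an admissibility estimate for an adjoint system. We use none of these. We take as unknowns the plant state and its difference from the servo state. A triangular change of unknown puts their equations in the standard variational form, and a comparison of four maxima excludes unstable eigenvalues.

Both devices have precedents. Modifying test functions by a cut-off to gain a G\aa rding inequality is the idea of $T$-coercivity \cite{BCC}. Arendt, Kunkel and Kunze \cite[Lemma~4.1]{AKK} exclude eigenvalues under nonlocal boundary conditions by a maximum principle, and \cite{EM} gives general stability criteria for positive systems coupled at the boundary. The weighted inner product of Section~\ref{sec:open} and the use of a Dirichlet map come from \cite{GLV}. No result of these papers is used in our proofs.

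Section~\ref{sec:model} recalls the model and three textbook facts. Section~\ref{sec:open} treats the uncontrolled system, and Section~\ref{sec:tracking} proves the main theorem. Section~\ref{sec:examples} contains the counterexamples and Section~\ref{sec:conclusion} some comments. Two elementary lemmas on a scalar equation are proved in Appendix~\ref{app}.

\section{Mathematical model of the DCMD process}\label{sec:model}

Let $\Omega=(0,1)\times(0,L)$, with outer normal $\nu$ and sides
\[
\Gamma_1=\{y=0\},\qquad \Gamma_2=\{x=0\},\qquad \Gamma_3=\{y=L\},\qquad \Gamma_4=\{x=1\}.
\]
Put $\X=L^2(\Omega)^2$ and $\HG{i}=L^2(\Gamma_i)^2$. Functions are complex valued. The index $1$ denotes the feed and the index $2$ the permeate, and we write $1^*=2$, $2^*=1$. The temperatures $u=(u_1,u_2)$ satisfy
\begin{equation}\label{model}
\left\{
\begin{aligned}
&\partial_tu_j=\alpha_j\Delta u_j-\beta_j\partial_yu_j&&\text{in }\Omega,\\
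&\partial_\nu u_j=0&&\text{on }\Gamma_2,\\
&\partial_\nu u_j=-\gamma_j(u_j-u_{j^*})&&\text{on }\Gamma_4,
\end{aligned}
\right.
\end{equation}
with constants $\alpha_j,\gamma_j>0$. The feed has $\beta_1\ge0$, inlet $\Gamma_1$ and outlet $\Gamma_3$. In the \emph{co-current} case the permeate has $\beta_2\ge0$ and the same inlet and outlet. In the \emph{counter-current} case $\beta_2\le0$, and its inlet and outlet are exchanged. The form of \eqref{model} is
\begin{align*}
\fa(u,\varphi)&=\sum_j\int_\Omega\bigl(\alpha_j\nabla u_j\cdot\nabla\bar\varphi_j+\beta_j\,\partial_yu_j\,\bar\varphi_j\bigr)+\fm(u,\varphi),\\
\fm(u,\varphi)&=\sum_j\alpha_j\gamma_j\int_{\Gamma_4}(u_j-u_{j^*})\bar\varphi_j .
\end{align*}

We use the following facts. Let $V\subset H$ be Hilbert spaces with dense compact embedding, and let $V'$ be the antidual of $V$. Let $\fb$ be a continuous sesquilinear form on $V$ such that
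\begin{equation}\label{garding}
\re\fb(Y,Y)+\omega\|Y\|_H^2\ge c\|Y\|_V^2\qquad(Y\in V)
\end{equation}
for some $c>0$ and $\omega\ge0$. The operator $\mathbb A$ of the form is defined as follows: $\mathbb AY=F$ if $Y\in V$, $F\in H$ and $\fb(Y,\psi)=-(F,\psi)_H$ for all $\psi\in V$.
\begin{itemize}
\item[(F1)] $\mathbb A$ has compact resolvent and generates an analytic semigroup $S(t)$ on $H$. If $\omega=0$, it is m-dissipative \cite[Chapter~1]{Ouhabaz}.
\item[(F2)] For $Y_0\in H$ and $G\in L^2(0,T;V')$ there is exactly one $Y\in C([0,T];H)\cap L^2(0,T;V)$ with $Y(0)=Y_0$ and
\begin{equation}\label{abstract}
\tfrac{d}{dt}(Y,\psi)_H+\fb(Y,\psi)=\langle G,\psi\rangle\qquad(\psi\in V).
\end{equation}
It satisfies $\max_t\|Y(t)\|_H\le C_T(\|Y_0\|_H+\|G\|_{L^2(0,T;V')})$, and it equals $S(t)Y_0$ if $G=0$ \cite[Chapter~3]{LM}.
\item[(F3)] Suppose that $\mathbb A$ has no eigenvalue with $\re\lambda\ge0$, which is automatic if $\omega=0$. Then there is $\mu>0$ such that
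\begin{equation}\label{decay}
\|S(t)\|_{H\to H}\le Ce^{-\mu t}\quad(t\ge0),\qquad
\|S(t)\|_{H\to V}\le C_\tau e^{-\mu t}\quad(t\ge\tau>0),
\end{equation}
and $\fb(Y,\cdot)=G$ has a unique solution $Y\in V$ for each $G\in V'$.
\end{itemize}
In (F3), the first bound is \cite[Chapter~4, Theorem~4.3]{Pazy}. The second follows because $S(\tau)$ maps $H$ boundedly into $D(\mathbb A)\subset V$. The last assertion is the Fredholm alternative.

\section{Existence and uniqueness for the uncontrolled system}\label{sec:open}

Let $V_0$ be the space of $u\in H^1(\Omega)^2$ such that each $u_j$ vanishes on its inlet. Let $A$ be the operator of $\fa$ on $V_0\subset\X$. It corresponds to \eqref{model} with zero inlet temperatures and $\partial_\nu u_j=0$ on the outlets, the flux conditions being understood weakly. Put $\Lambda=\diag\bigl(1/(\alpha_1\gamma_1),1/(\alpha_2\gamma_2)\bigr)$. The next proposition contains \cite[Theorem~A.5]{GLV}.

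\begin{proposition}\label{prop:open}
In both configurations, $A$ is m-dissipative for the inner product $(u,\Lambda\varphi)_\X$. The semigroup $e^{tA}$ is analytic and satisfies \eqref{decay} with $H=\X$ and $V=V_0$.
\end{proposition}

\begin{proof}
Since $\Lambda V_0=V_0$, the operator of the form $\fa(u,\Lambda\varphi)$ for this inner product is again $A$. For $u\in V_0$,
\[
\re\fa(u,\Lambda u)=\sum_j\frac1{\gamma_j}\int_\Omega|\nabla u_j|^2
+\sum_j\frac{|\beta_j|}{2\alpha_j\gamma_j}\int_{\text{outlet }j}|u_j|^2
+\int_{\Gamma_4}|u_1-u_2|^2 .
\]
By Poincar\'e's inequality, \eqref{garding} holds with $\omega=0$. Apply (F1) and (F3).
\end{proof}

\begin{remark}\label{rem:equilibrium}
For constant inlet temperatures $(T_1,T_2)$, (F3) gives a unique equilibrium $u_\infty\in(T_1,T_2)+V_0$. The solution starting at $u_0\in\X$ is $u_\infty+e^{tA}(u_0-u_\infty)$, so it converges exponentially to $u_\infty$. If $\beta_1/\alpha_1=\beta_2/\alpha_2=b$, the form $\fa(u,e^{-by}\Lambda\varphi)$ is Hermitian. Then $A$ is self-adjoint for $(u,e^{-by}\Lambda\varphi)_\X$, and it is diagonalizable because its resolvent is compact.
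\end{remark}

\section{Output tracking for the DCMD system}\label{sec:tracking}

As in \cite[Section~5]{GLV}, the flow is now co-current. The plant $w$, the observer $\hat w$ and the servomechanism $v$ each satisfy \eqref{model}, and they are coupled by
\begin{equation}\label{loop}
\left\{
\begin{aligned}
&\partial_\nu w=d,&&\hat w=v=w&&\text{on }\Gamma_1,\\
&\partial_\nu w=\partial_\nu\hat w=P\,\partial_\nu v,\quad&&v=r&&\text{on }\Gamma_3 .
\end{aligned}
\right.
\end{equation}
The controller of \cite{GLV} is the case $P=\diag(1,0)$, which we call \emph{one input}. We call $P=I$ \emph{two inputs}. The tracking error is $e=w|_{\Gamma_3}-r$. The reference $r$ and the disturbance $d$ are always assumed to satisfy
\begin{equation}\label{data}
r\in H^1_\loc([0,\infty);\HG3),\qquad d\in L^2_\loc([0,\infty);\HG1).
\end{equation}

\subsection{State observer}

The error $\tilde w=\hat w-w$ satisfies \eqref{model} with $\tilde w=0$ on $\Gamma_1$ and $\partial_\nu\tilde w=0$ on $\Gamma_3$. The unique weak solution of this problem is
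\begin{equation}\label{observer}
\tilde w(t)=e^{tA}(\hat w_0-w_0).
\end{equation}
The equations for $w$ and $v$ can be written without $\hat w$, so the observer plays no further role.

\subsection{Plant and servomechanism}

Put $z=w-v$ and $U=(w_1,w_2,z_1,z_2)\in H:=\X^2$, so that $e=z|_{\Gamma_3}$. The remaining conditions in \eqref{loop} read as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
& on $\Gamma_1$ & on $\Gamma_3$, one input & on $\Gamma_3$, two inputs\\
\midrule
$U_1=w_1$ & $\partial_\nu w_1=d_1$ & $w_1=z_1+r_1$ & $w_1=z_1+r_1$\\
$U_2=w_2$ & $\partial_\nu w_2=d_2$ & $\partial_\nu w_2=0$ & $w_2=z_2+r_2$\\
$U_3=z_1$ & $z_1=0$ & $\partial_\nu z_1=0$ & $\partial_\nu z_1=0$\\
$U_4=z_2$ & $z_2=0$ & $z_2=w_2-r_2$ & $\partial_\nu z_2=0$\\
\bottomrule
\end{tabular}
\end{center}
Thus the Dirichlet conditions on $\Gamma_3$ are $U_j=(NU)_j+s_j$ for $j\in J$, where
\[
\begin{array}{llll}
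J=\{1,4\},& NU=(U_3,0,0,U_2),& s=(r_1,0,0,-r_2)&\text{for one input},\\[2pt]
J=\{1,2\},& NU=(U_3,U_4,0,0),& s=(r_1,r_2,0,0)&\text{for two inputs}.
\end{array}
\]
We extend $\fa$ and $\fm$ to four components by setting $3^*=4$, $4^*=3$ and $(\alpha_{j+2},\beta_{j+2},\gamma_{j+2})=(\alpha_j,\beta_j,\gamma_j)$. In both cases $N^2=0$, and $N$ commutes with $\alpha=\diag(\alpha_j)$ and $\beta=\diag(\beta_j)$.

Let $D_j$ be the union of the sides on which the table prescribes the value of $U_j$, namely $\Gamma_1$ if $j\ge3$ and $\Gamma_3$ if $j\in J$. Set
\begin{align*}
V&=\{\varphi\in H^1(\Omega)^4:\ \varphi_j=0\text{ on }D_j\text{ for all }j\},\\
W&=\{U\in H^1(\Omega)^4:\ U_3=U_4=0\text{ on }\Gamma_1,\ \ U_j=(NU)_j\text{ on }\Gamma_3\text{ for }j\in J\}.
\end{align*}

The reference is only $L^2$ in space, so we subtract a Dirichlet lifting $Rs$. Put $(Rs)_j=0$ for $j\notin J$. For $j\in J$, expand $s_j=\sum_{n\ge0}g_nc_n$, where $c_n$ is $\cos(n\pi x)$ normalized in $L^2(0,1)$, and put $(Rs)_j=\sum_ng_nc_n(x)\theta_n(y)$. Here
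\[
\alpha_j(\theta_n''-n^2\pi^2\theta_n)=\beta_j\theta_n',\qquad\theta_n(L)=1,\qquad
\theta_n'(0)=0\ \text{ if }j\le2,\qquad\theta_n(0)=0\ \text{ if }j\ge3 .
\]
As $\beta_j\ge0$, the function $\cosh(n\pi y)/\cosh(n\pi L)$ is a supersolution of this two-point problem. Hence $0\le\theta_n\le2e^{-n\pi(L-y)}$ and $\int_0^L\theta_k\theta_n\le C/(k+n+1)$. Parseval's identity and Hilbert's inequality $\sum_{k,n\ge0}|g_k||g_n|/(k+n+1)\le\pi\sum_n|g_n|^2$ \cite[Chapter~IX]{HLP} show that the series converges in $L^2(\Omega)$ and in $L^2(\Gamma_4)$, with
\begin{equation}\label{lift}
\|Rs\|_{L^2(\Omega)}+\|Rs\|_{L^2(\Gamma_4)}\le C\|r\|_{\HG3}.
\end{equation}
On $\Gamma_3$ the series gives $Rs=s$.

\begin{definition}\label{def:solution}
A triple $(w,\hat w,v)\in C([0,\infty);\X^3)$ is a \emph{solution} of the closed loop if \eqref{observer} holds, $U-Rs\in L^2_\loc([0,\infty);W)$, and
\begin{equation}\label{weak}
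\tfrac d{dt}(U,\varphi)_H+\fa(U-Rs,\varphi)+\fm(Rs,\varphi)=\sum_{j=1}^2\alpha_j\int_{\Gamma_1}d_j\bar\varphi_j\qquad(\varphi\in V).
\end{equation}
\end{definition}

This extends the usual notion of weak solution. Indeed, if $s_j$ is the trace of an $H^1$ function, then $(Rs)_j$ is the cosine expansion of the $H^1$ solution of $\alpha_j\Delta u=\beta_j\partial_yu$ with $u=s_j$ on $\Gamma_3$, $u=0$ on $D_j\setminus\Gamma_3$, and $\partial_\nu u=0$ elsewhere. Then $\fm(Rs,\varphi)=\fa(Rs,\varphi)$, and the left side of \eqref{weak} is $\frac d{dt}(U,\varphi)_H+\fa(U,\varphi)$.

In \eqref{weak} the unknown lies in $W$ while the test function lies in $V$. To remove this mismatch, put
\[
\chi=(y/L)^2,\qquad K=I+\chi N,\qquad\text{so that}\qquad K^{-1}=I-\chi N .
\]
Since $\chi(0)=0$ and $\chi(L)=1$, we have $U\in W$ if and only if $K^{-1}U\in V$. For $\psi\in V$, the function $\chi N^{\top}\psi$ vanishes on $\Gamma_1$ and its components with index in $J$ are zero, so it lies in $V$. Therefore $K^{-\top}=I-\chi N^\top$ is an automorphism of $V$. We substitute
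\[
U=KY+Rs,\qquad \varphi=K^{-\top}\psi .
\]
As $(KY,K^{-\top}\psi)_H=(Y,\psi)_H$, equation \eqref{weak} is equivalent to \eqref{abstract} with
\[
\fb(Y,\psi)=\fa(KY,\varphi),\qquad
\langle G,\psi\rangle=\sum_{j=1}^2\alpha_j\int_{\Gamma_1}d_j\bar\varphi_j-(R\dot s,\varphi)_H-\fm(Rs,\varphi).
\]
By \eqref{lift},
\begin{equation}\label{G}
\|G(t)\|_{V'}\le C\bigl(\|r(t)\|_{\HG3}+\|\dot r(t)\|_{\HG3}+\|d(t)\|_{\HG1}\bigr).
\end{equation}

\begin{lemma}\label{lem:key}
With one or two inputs, $\fb$ satisfies \eqref{garding}, and its operator $\mathbb A$ has no eigenvalue with $\re\lambda\ge0$.
\end{lemma}

\begin{proof}
Since $N^2=0$ and $N\alpha=\alpha N$,
\[
\alpha\nabla(KY)\cdot\nabla(K^{-\top}\bar\psi)
=\alpha\nabla Y\cdot\nabla\bar\psi+\chi'\alpha NY\cdot\partial_y\bar\psi-\chi'\alpha N\partial_yY\cdot\bar\psi .
\]
Integrate the middle term by parts. No boundary term appears, because $\chi'(0)=0$ and $NY\cdot\bar\psi=0$ on $\Gamma_3$. We obtain
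\begin{equation}\label{b}
\fb(Y,\psi)=\int_\Omega\alpha\nabla Y\cdot\nabla\bar\psi+\int_\Omega QY\cdot\bar\psi+\fm(KY,K^{-\top}\psi),
\end{equation}
where $Q=\beta\partial_y+(\chi'\beta-\chi''\alpha-2\chi'\alpha\,\partial_y)N$ has order one. By the trace inequality $\|Y\|^2_{L^2(\Gamma_4)}\le C\|Y\|_H\|Y\|_V$, for $\psi=Y$ the last two terms have modulus at most $C\|Y\|_H\|Y\|_V$. Young's inequality gives \eqref{garding}.

Now let $\mathbb AY=\lambda Y$ with $\re\lambda\ge0$ and $Y\ne0$. By \eqref{b} and Lemma~\ref{lem:cont}, each $Y_j$ is continuous on $\bar\Omega$. So $U=KY\in W$ is continuous, and $\lambda(U,\varphi)_H+\fa(U,\varphi)=0$ for all $\varphi\in V$. Hence Lemma~\ref{lem:max} applies to $u=U_j$, with $D=D_j$ and $g=U_{j^*}$. Put $m_j=\max|U_j|$ and $m=\max_jm_j>0$. With one input we find in turn:
\begin{itemize}
\item $m_3<m$ by part (ii) of that lemma, since $D_3=\Gamma_1$ and $U_3=0$ there;
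\item $m_1<m$ by part (ii), since $D_1=\Gamma_3$ and $|U_1|=|U_3|\le m_3$ there;
\item $m_2\le m_1$ by part (i), since $D_2=\emptyset$;
\item $m_4\le\max(m_2,m_3)$ by part (i), since $U_4=0$ on $\Gamma_1$ and $U_4=U_2$ on $\Gamma_3$.
\end{itemize}
With two inputs, the first two steps are unchanged, and they apply to $U_4$ and $U_2$ as well. In either case $m_j<m$ for every $j$, a contradiction.
\end{proof}

\subsection{The closed-loop system}

Given $d$, we call $r$ \emph{attainable} if it is the output of some trajectory of the plant driven through the feed alone. Precisely, we require a weak solution $w^\star\in C([0,\infty);\X)\cap L^2_\loc([0,\infty);H^1(\Omega)^2)$ of \eqref{model} with
\[
\partial_\nu w^\star=d\ \text{ on }\Gamma_1,\qquad \partial_\nu w^\star_2=0\ \text{ and }\ w^\star=r\ \text{ on }\Gamma_3 .
\]
The initial value of $w^\star$ and its feed flux on $\Gamma_3$ are arbitrary, and the controller does not know them.

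\begin{thm}\label{thm:main}
Consider the co-current closed loop \eqref{model}, \eqref{loop} with one or two inputs, and assume \eqref{data}. For every initial value $(w_0,\hat w_0,v_0)\in\X^3$ there is a unique solution $(w,\hat w,v)\in C([0,\infty);\X^3)$ in the sense of Definition~\ref{def:solution}. It has the following properties, where $\mu,C>0$ depend only on $L$ and the coefficients, and $C_\tau$ depends also on $\tau$.
\begin{enumerate}
\item If $r\in W^{1,\infty}(0,\infty;\HG3)$ and $d\in L^\infty(0,\infty;\HG1)$, then
\[
\sup_{t\ge0}\bigl(\|w(t)\|_\X+\|\hat w(t)\|_\X+\|v(t)\|_\X\bigr)<\infty .
\]
\item For $t\ge0$ we have $\|\hat w(t)-w(t)\|_\X\le Ce^{-\mu t}\|\hat w_0-w_0\|_\X$. If there are two inputs, or if there is one input and $r$ is attainable, then also
\[
\|w(t)-v(t)\|_\X\le CMe^{-\mu t}\quad(t\ge0),\qquad
\|e(t)\|_{\HG3}\le C_\tau Me^{-\mu t}\quad(t\ge\tau>0).
\]
Here $M=\|w_0-v_0\|_\X$ in the first case, and $M=\|w_0-v_0\|_\X+\|w_0-w^\star(0)\|_\X$ in the second.
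\item If $r\in H^1(0,\infty;\HG3)$ and $d\in L^2(0,\infty;\HG1)$, then
\[
\lim_{t\to\infty}\bigl(\|w(t)\|_\X+\|\hat w(t)\|_\X+\|v(t)\|_\X\bigr)=0 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:key}, facts (F1)--(F3) apply to $\fb$. By \eqref{G} and (F2), there is a unique solution $Y$ of \eqref{abstract} with $Y_0=K^{-1}(U(0)-Rs(0))$. Together with \eqref{observer}, this proves existence and uniqueness. The observer estimate follows from \eqref{observer} and Proposition~\ref{prop:open}.

Split $G$ into its restrictions to the intervals $(n,n+1)$. Estimate the response to each piece by (F2) on that interval, and by \eqref{decay} afterwards. This gives
\[
\|Y(t)\|_H\le Ce^{-\mu t}\|Y_0\|_H+C\sum_{0\le n\le t}e^{-\mu(t-n)}\|G\|_{L^2(n,n+1;V')} .
\]
Under the hypotheses of claim 1, the norms in the sum are bounded, and so is $\|r(t)\|_{\HG3}$. Under those of claim 3, both tend to zero. Since $U=KY+Rs$, claims 1 and 3 follow from \eqref{lift} and the observer estimate.

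It remains to estimate $z=w-v$. With two inputs, the last two components of \eqref{weak} say that $z(t)=e^{tA}z(0)$. With one input and an attainable reference, the table shows that $U^\star=(w^\star,0)$ solves \eqref{weak} with the same $r$ and $d$. Hence
\[
(w-w^\star,z)(t)=KS(t)K^{-1}\bigl(U(0)-U^\star(0)\bigr).
\]
In both cases \eqref{decay} gives $\|z(t)\|_\X\le CMe^{-\mu t}$ for $t\ge0$, and $\|z(t)\|_{H^1}\le C_\tau Me^{-\mu t}$ for $t\ge\tau$. Taking the trace on $\Gamma_3$ completes claim 2.
\end{proof}

\section{Counterexamples to the printed statement}\label{sec:examples}

The first example shows that, with one input, the tracking estimate needs a restriction on the reference.

\begin{proposition}\label{prop:counter}
Consider the co-current closed loop \eqref{model}, \eqref{loop} with one input, $d=0$ and $r\equiv(0,1)$. For all admissible coefficients and all initial data, $e(t)$ has a nonzero limit in $\HG3$ and $w(t)-v(t)$ has a nonzero limit in $\X$.
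\end{proposition}

\begin{proof}
Here $Rs=(0,0,0,-\theta_0(y))$ is smooth and $G$ is constant in time. By (F3) there is a stationary solution $U^\infty=(w^\infty,z^\infty)$, and every solution tends to it in $H^1$. It is continuous by \eqref{b} and Lemma~\ref{lem:cont}. It suffices to show that $z^\infty|_{\Gamma_3}\ne0$.

Suppose otherwise, so that $w^\infty=(0,1)$ on $\Gamma_3$. Put $m_j=\max|w^\infty_j|$ and $m=\max(m_1,m_2)\ge1$. Lemma~\ref{lem:max} with $\lambda=0$ gives $m_1<m$, because $w_1^\infty=0$ on $D_1=\Gamma_3$. It also gives $m_2\le m_1$, because $D_2=\emptyset$. This is a contradiction.
\end{proof}

\begin{remark}[The sign]
The membrane condition printed in \cite[Section~5]{GLV} is $\partial_\nu u_j=+\gamma_j(u_j-u_{j^*})$. With this sign, take $\alpha_j=1$, $\beta_j=2$, $\gamma_j=\tanh2$, $L=3\pi/4$ and $r=d=0$. Direct substitution shows that
\[
w=v=0,\qquad \hat w=e^{2t+y}\cosh(2x)\sin y\;(1,-1)
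\]
is a smooth solution of the closed loop. It violates all three claims.
\end{remark}

\begin{remark}[The disturbance]
If $r=0$ and $d$ is a nonzero constant, then $G$ is constant and nonzero. By (F3) there is a nonzero stationary solution. So claim 3 needs a hypothesis on $d$.
\end{remark}

\section{Conclusion and comments}\label{sec:conclusion}

In the unknowns $w$ and $w-v$, with zero data, the feedback only passes boundary values from one component to another. This is why one maximum principle proves stability for all co-current coefficients, with one input or two. The same unknowns explain the limits of tracking. With two inputs, $w-v$ obeys an autonomous stable equation. With one input, it is forced by the mismatch $w_2-r_2$ at the permeate outlet.

Attainability is close to being necessary. If any feed input produces a finite-energy trajectory that tracks $r$ exponentially, then $r$ differs from the attainable reference $w|_{\Gamma_3}$ by an exponentially small term. We have not proved the tracking estimate for references that are only close to attainable ones in this sense. Nor do we claim the $H^2$ regularity or the robustness to measurement noise stated elsewhere in \cite{GLV}; neither is needed for Theorem~\ref{thm:main}.

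\appendix

\section{Two lemmas on a scalar equation}\label{app}

Let $D$ be one of $\emptyset$, $\Gamma_1$, $\Gamma_3$, $\Gamma_1\cup\Gamma_3$, and let $H^1_D=\{\varphi\in H^1(\Omega):\varphi=0\text{ on }D\}$.

\begin{lemma}\label{lem:cont}
Let $F\in L^2(\Omega)$ and $g\in L^2(\Gamma_4)$. If $u\in H^1_D$ satisfies
\[
\int_\Omega(\nabla u\cdot\nabla\bar\varphi+u\bar\varphi)=\int_\Omega F\bar\varphi+\int_{\Gamma_4}g\bar\varphi\qquad(\varphi\in H^1_D),
\]
then $u\in C(\bar\Omega)$.
\end{lemma}

\begin{proof}
Let $(\sigma_n)_{n\ge0}$ be the orthonormal eigenfunctions of $-d^2/dy^2$ on $(0,L)$, with Dirichlet conditions at the ends corresponding to $D$ and Neumann conditions at the others. They are uniformly bounded sines or cosines, with eigenvalues $\rho_n\ge(n\pi/L)^2$. Testing with $c_k(x)\sigma_n(y)$ gives, for the Fourier coefficients,
\[
(1+k^2\pi^2+\rho_n)\,u_{kn}=F_{kn}+c_k(1)\,g_n .
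\]
Since $\sum_k(1+k+n)^{-2}\le2/(1+n)$, the Cauchy--Schwarz inequality yields
\[
\sum_{k,n}|u_{kn}|\le C\sum_{k,n}\frac{|F_{kn}|}{(1+k+n)^2}+C\sum_n\frac{|g_n|}{1+n}<\infty .
\]
So the Fourier series of $u$ converges uniformly.
\end{proof}

The second lemma is the classical truncation argument of Stampacchia, applied to $|u|^2$ with an exponential barrier.

\begin{lemma}\label{lem:max}
Let $\alpha,\gamma>0$, $\beta\in\mathbb R$, $\re\lambda\ge0$ and $m\ge0$. Let $g\in L^\infty(\Gamma_4)$ with $|g|\le m$, and let $u\in H^1(\Omega)\cap C(\bar\Omega)$ satisfy
\[
\int_\Omega\bigl(\lambda u\bar\varphi+\alpha\nabla u\cdot\nabla\bar\varphi+\beta\,\partial_yu\,\bar\varphi\bigr)+\alpha\gamma\int_{\Gamma_4}(u-g)\bar\varphi=0\qquad(\varphi\in H^1_D).
\]
\begin{enumerate}
\item[(i)] If $|u|\le m$ on $D$, then $\max_{\bar\Omega}|u|\le m$.
\item[(ii)] If $D$ is a single side and $\sup_D|u|<m$, then $\max_{\bar\Omega}|u|<m$.
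\end{enumerate}
\end{lemma}

\begin{proof}
Put $b=\beta/\alpha$, and for real functions set
\[
\mathcal E(q,\phi)=\int_\Omega e^{-by}\nabla q\cdot\nabla\phi+\gamma\int_{\Gamma_4}e^{-by}q\,\phi .
\]
Let $\phi\in H^1_D$ be bounded and nonnegative. The test function $\varphi=e^{-by}u\phi$ gives
\[
\int_\Omega e^{-by}\Bigl(\frac\lambda\alpha|u|^2\phi+|\nabla u|^2\phi+\bar u\,\nabla u\cdot\nabla\phi\Bigr)+\gamma\int_{\Gamma_4}e^{-by}(u-g)\bar u\,\phi=0 .
\]
Take twice the real part and use $2\re\bigl((u-g)\bar u\bigr)\ge|u|^2-m^2$. We get $\mathcal E(|u|^2-m^2,\phi)\le0$.

In case (i) put $h=0$. In case (ii) put $h=\delta\exp(\kappa y-\gamma x^2/2)$. Here we choose $\kappa$ with $\kappa^2-b\kappa\ge\gamma$, positive if $D=\Gamma_3$ and negative if $D=\Gamma_1$, and then $\delta>0$ so small that $|u|^2+h\le m^2$ on $D$. In both cases $\Delta h-b\,\partial_yh\ge0$ in $\Omega$, $\partial_\nu h+\gamma h=0$ on $\Gamma_4$, and $\partial_\nu h\le0$ on the other sides outside $D$. Green's formula gives $\mathcal E(h,\phi)\le0$.

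Now take $\phi=(|u|^2-m^2+h)^+\in H^1_D$. Then $\mathcal E(\phi,\phi)=\mathcal E(|u|^2-m^2+h,\phi)\le0$. So $\phi$ is constant and vanishes on $\Gamma_4$, that is, $\phi=0$. Hence $|u|^2\le m^2-h$ on $\bar\Omega$, which proves both parts.
\end{proof}

\end{document}
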